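\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{Estimation of expected information gains at a noise-independent cost for tame forward models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel Monte Carlo estimates the expected information gain of a Bayesian experiment to root-mean-square accuracy $\varepsilon$ at cost $O(\varepsilon^{-2})$. However, the moment which controls this bound grows exponentially with the information gain, and for non-identifiable models it can do so under every Gaussian importance distribution. We remove this dependence for a Gaussian prior and additive Gaussian noise, without assuming identifiability or unimodality. Our importance distribution intersects the graph of the forward map with a random affine subspace. Given routines for equation solving and global maximization, it yields an unbiased estimator whose variance is within $\pi^2/6$ of that obtained with a known evidence. The expected number of inner samples is bounded uniformly in the noise level for every smooth forward map definable in an o-minimal structure. For rational maps $\RR^d\to\RR^w$ of degree $D$ without real poles, the expected total cost is $(2dwD)^{O(d)}\varepsilon^{-2}$ real-number operations, whatever the coefficients. For polynomial maps of fixed degree $D$, a second estimator needs $O(w^2(w+\log\varepsilon^{-1})^{3D}\varepsilon^{-2})$ model evaluations, independently of both the noise and $d$, and $d\cdot\mathrm{poly}(2^w/\varepsilon)$ other operations. The power $\varepsilon^{-2}$ in this evaluation count is optimal among bounds independent of $d$.
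\\
\textbf{Keywords:} expected information gain, Bayesian experimental design, small noise, importance sampling, integral geometry
\end{abstract}

\section{Introduction}
This work is motivated by a difficulty in Bayesian experimental design: the better an experiment is, the harder it becomes to evaluate. The usual measure of quality is the \emph{expected information gain} \cite{L56,RFIB24}. For an uncertain parameter $\theta$ and data $Y$, it is
\[ U:=\EE[P],\qquad P:=\log p(Y\,|\,\theta)-\log p(Y), \]
where the evidence $p(Y)=\EE_\theta[p(Y\,|\,\theta)]$ is itself an integral. An informative experiment concentrates the integrand on a small part of the parameter space. That part may be curved, may have several components, and changes with $Y$.

We consider the data model
\begin{align}\label{eq:model}
Y=g(\theta)+\epsilon,\qquad \theta\sim N(0,I_d),\quad \epsilon\sim N(0,I_w),
\end{align}
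with $\theta,\epsilon$ independent and $g:\RR^d\to\RR^w$ smooth. Other Gaussian priors, and transformed ones such as the log-normal, are absorbed into $g$. If the noise has covariance $\Sigma_\epsilon$ and the experiment is repeated $N_e$ times, then the sample mean is sufficient, and we recover \eqref{eq:model} with $g$ replaced by $\sqrt{N_e}\,\Sigma_\epsilon^{-1/2}g$. Hence a cost bound which does not depend on the coefficients of $g$ is uniform in the noise level and in $N_e$.

Goda, Hironaka and Iwamoto \cite{GHI20} reduced the cost of estimating $U$ from $O(\varepsilon^{-3})$ to $O(\varepsilon^{-2})$ under moment conditions on the importance weights. They raised the question of how to build the importance distribution for a given problem, and used the Laplace approximation. In this paper we give one construction whose efficiency is uniform in the noise over a large class of models, which we call tame. The class contains all smooth rational maps and the pharmacokinetic model of \cite{GHI20}. The posterior may be multimodal or concentrated near a singular set, and the Fisher information may be degenerate.

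Section~\ref{sec:review} reviews earlier work and shows why Gaussian importance distributions do not suffice. Section~\ref{sec:main} contains our two results. Theorem~\ref{thm:one} says that, for tame models, not knowing the evidence costs an additional variance of at most $\pi^2/6$, one global maximization, and a bounded expected number of calls to an equation solver per outer sample. For rational models we also bound the cost of these routines. Theorem~\ref{thm:two} says that, for polynomial models of fixed degree, the number of evaluations of $g$ can be made independent of both the noise and $d$, and polynomial in $w$. The remaining work is linear in $d$ and exponential in $w$. Section~\ref{sec:examples} treats the two examples of \cite{GHI20}, and Section~\ref{sec:conclusion} lists open problems.

Throughout, $C$ denotes an absolute constant and $C_D$ a constant depending only on the degree $D$. Both may change from line to line. An \emph{operation} is an exact arithmetic operation or comparison of real numbers, an evaluation of $\exp$ or $\log$, a uniform or normal random draw, or the extraction of a real root of a univariate polynomial. We do not study bit complexity.

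\section{Nested and multilevel Monte Carlo}\label{sec:review}
The nested Monte Carlo method \cite{Ryan03,HM13} replaces $p(Y)$ by an average of $p(\theta)p(Y\,|\,\theta)/q(\theta\,|\,Y)$ over samples from an importance distribution $q$. The antithetic multilevel estimator \cite{GHI20} and its unbiased variant for gradients \cite{GHKF22} combine such averages of different sizes. The bound in \cite{GHI20} depends on a moment of order $r>2$ of the normalized weight. By Jensen's inequality this moment satisfies
\begin{align}\label{eq:moment}
\EE_Y\EE_{\theta\sim q}\left[\left(\frac{p(\theta\,|\,Y)}{q(\theta\,|\,Y)}\right)^{r}\right]\geq \exp\Big((r-1)\,\EE_Y\big[\mathrm{KL}(p(\cdot\,|\,Y)\,\|\,q(\cdot\,|\,Y))\big]\Big).
\end{align}
When $q$ is the prior, the right-hand side is $e^{(r-1)U}$. Exponential lower bounds for estimators which only see i.i.d.\ samples of $g(\theta)$ are given in \cite{GGNP20}.

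Beck et al.\ \cite{BDELT18} chose $q$ to be the Laplace approximation. Schillings, Sprungk and Wacker \cite{SSW20} showed that this choice is robust as the noise vanishes when the posterior concentrates at one nondegenerate point. Some such assumption is necessary. Let $d=w=1$ and $g(\theta)=\sqrt{N_e}\,\theta^2$, so that $U\geq\frac12\log N_e-C$. The posterior is symmetric, and the closest Gaussian to it in the sense of \eqref{eq:moment} is $N(0,\EE[\theta^2\,|\,Y])$. For \emph{every} Gaussian $q$, the expected divergence in \eqref{eq:moment} is therefore at least
\[ U+\tfrac12\EE\big[\log\EE[\theta^2\,|\,Y]\big]\geq U+\tfrac12\EE[\log\theta^2]>U-1 . \]

Laplace methods have been extended to posteriors near a regular manifold \cite{LSTW15} or near several modes \cite{Long22}. More recently, quasi-Monte Carlo methods \cite{BCEKT24,BLT26} have been developed which improve the power of $\varepsilon$ for a fixed, sufficiently regular model. Gradient-based bounds on $U$ \cite{LBM24,DVZ26} are cheap, but their gap does not vanish with computing effort. We know of no published $O(\varepsilon^{-2})$ bound which is uniform over all polynomial models of given dimensions and degree.

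Several of our ingredients are known. Breiding and Marigliano \cite{BM20} sample from an algebraic manifold by random linear sections followed by a rejection step, and this is the closest precedent for Algorithm~\ref{alg:one}. Randomize-then-optimize \cite{BSHL14} cuts the graph of $g$ by subspaces of a fixed direction. The unbiased estimation of a logarithm by inverse binomial sampling is taken from \cite{DG59,OAM20}. Our contribution is the proof that the cost of rejection, averaged over the data, does not depend on the coefficients of the model. It rests on Lemma~\ref{lem:envelope}, a weighted relative of Yomdin's quantitative Sard theorem \cite{Yom83}. In high dimensions we restrict a polynomial to a Gaussian image of a sphere, a device used for other purposes in \cite{Kane11,GKR18}, and we prove a dimension-free tail bound for the resulting densities.

\section{Random sections}\label{sec:main}
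\subsection{Basic theory of random sections}
Let $\cN$ be a smooth $s$-dimensional submanifold of $\RR^m$, and let $A\in\RR^{s\times m}$ and $b\in\RR^s$ have i.i.d.\ standard normal entries. By Sard's theorem the subspace $\{A\zeta=b\}$ is almost surely transversal to $\cN$. We write $\deg\cN$ for the essential supremum of the number of intersection points. This number is invariant under translations and dilations of $\cN$.

The spherical Crofton formula, in the form of \cite[Theorem~7.1]{EK95}, states that for measurable $f\geq0$
\begin{align}\label{eq:crofton}
\EE\sum_{\zeta\in\cN:\,A\zeta=b}f(\zeta)=c_s\int_{\cN}f(\zeta)\frac{(1+|\zeta^\perp|^2)^{1/2}}{(1+|\zeta|^2)^{(s+1)/2}}\rd\zeta,\qquad c_s:=\frac{\Gamma(\frac{s+1}2)}{\pi^{(s+1)/2}} .
\end{align}
Here $\mathrm{d}\zeta$ is the surface measure and $\zeta^\perp$ is the component of $\zeta$ normal to $\cN$. The fraction is the Jacobian of the map $\zeta\mapsto(\zeta,1)/\sqrt{1+|\zeta|^2}$ on $\cN$.

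Put $a=(s+1)/2$. Maximizing over $t$ and using $\Gamma(a)\geq\sqrt{2\pi/a}\,(a/e)^a$, we get
\begin{align}\label{eq:kernel}
(2\pi)^{-s/2}e^{-\delta t/2}(1+t)^{a}\leq c_s\,\delta^{-a}\sqrt{ea}\qquad(t\geq0,\ 0<\delta\leq1).
\end{align}

\begin{lemma}\label{lem:volume}
For every $\zeta_0\in\RR^m$ and $\beta>0$,
\[ \int_{\cN}e^{-\beta|\zeta-\zeta_0|^2/2}\rd\zeta\leq(2\pi/\beta)^{s/2}\sqrt{e(s+1)/2}\,\deg\cN . \]
\end{lemma}
\begin{proof}
We may assume $\zeta_0=0$ and $\beta=1$. Combine \eqref{eq:kernel} for $\delta=1$ with \eqref{eq:crofton} for $f=1$.
\end{proof}

We now define our class of models. Let $\nabla g\in\RR^{w\times d}$ be the Jacobian matrix, and let
\[ J(\theta):=\det\big(I+\nabla g(\theta)\nabla g(\theta)^\top\big)^{1/2} \]
be the volume element of the graph of $g$. For $y,\lambda\in\RR^w$ put
\[ \Phi(\theta,y,\lambda):=\big(\theta,\ y-g(\theta),\ \nabla g(\theta)^\top\lambda,\ \lambda\big),\qquad E:=\tfrac12|\Phi|^2 . \]
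The map $\Phi$ is an embedding into $\RR^{2d+2w}$. For $x\in\RR^d$ let
\[ \cN_x:=\Phi\big(\{(\theta,y,\lambda):\nabla_\theta E=x,\ \det\nabla_\theta^2E\neq0\}\big). \]
By the implicit function theorem, $\cN_x$ is a submanifold of dimension $2w$ with local coordinates $(y,\lambda)$. For a positive integer $B$, we call $g$ \emph{$B$-tame} if its graph and all $\cN_x$ have degree at most $B$. The manifolds $\cN_x$ are used only in the analysis.

We call $g$ \emph{rational of degree $D\geq1$} if its components are polynomials of degree at most $D$ divided by one polynomial $Q$ of degree at most $D$ without real zeros.

\begin{lemma}\label{lem:tame}
\begin{enumerate}
\item A rational map of degree $D$ is $(24D)^d$-tame.
\item Let $(g_c)$ be a family of smooth maps such that $(\theta,c)\mapsto g_c(\theta)$ is definable in an o-minimal expansion of the real field. Then there is one $B$ for which all $g_c$ are $B$-tame.
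\end{enumerate}
\end{lemma}
\begin{proof}
A transversal intersection of the graph with an affine subspace is a nondegenerate solution of $d$ polynomial equations of degree at most $D+1$. By B\'ezout's theorem there are at most $(D+1)^d$ of them.

In the coordinates $(\theta,z,\nu,\lambda)$ of $\RR^{2d+2w}$, the manifold $\cN_x$ is locally defined by the $2d$ equations
\begin{align}\label{eq:critical}
\nu=\nabla g(\theta)^\top\lambda,\qquad \theta-\nabla g(\theta)^\top z+\sum_{i=1}^w\lambda_i\nabla^2g_i(\theta)\,\nu=x .
\end{align}
Their differentials are independent on $\cN_x$, since the first group determines $\nu$ and $\nabla_\theta^2E$ is invertible. Almost every affine subspace of dimension $2d$ has affine coordinates of the form $(\theta,\tau)$ with $\tau\in\RR^d$. Restrict \eqref{eq:critical} to it and multiply the two groups by $Q^2$ and $Q^3$. All equations then have degree at most $4D$ in $\theta$. The degree in $\tau$ is at most $1$ in the first group and at most $2$ in the second. Transversal intersections are nondegenerate solutions, hence isolated complex solutions. The multihomogeneous B\'ezout theorem \cite{MS87} bounds their number by the coefficient of $\alpha_1^d\alpha_2^d$ in $(4D\alpha_1+\alpha_2)^d(4D\alpha_1+2\alpha_2)^d$. Evaluating at $\alpha_1=1/(4D)$ and $\alpha_2=1$ shows that this coefficient is at most $(24D)^d$.

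For the second claim, the intersections form a definable family of sets indexed by $c,x,A,b$. Their numbers of connected components are uniformly bounded \cite[Chapter~3]{vdD98}, and a transversal intersection is discrete.
\end{proof}

The noise covariance and $N_e$ can always be included in the parameter $c$.

We shall use three further facts.
\begin{itemize}
\item[(F1)] If $f\not\equiv0$ is a polynomial of degree at most $r$ and $X$ is a standard normal vector of any dimension, then $\VV[\log|f(X)|]\leq Cr^2$. Indeed, by \cite{NSV03} there is $m_f>0$ with $\PP(|f|<(Ct)^{-r}m_f)\leq1/t$ and $\PP(|f|>(Ct)^rm_f)\leq e^{-t}$ for all $t\geq1$.
\item[(F2)] A finite subset of the real zero set of $j$ polynomials of degree at most $r$ in $j$ variables, meeting every connected component, can be computed with $(2r)^{Cj}$ operations \cite[Chapters~12--13]{BPR06}. It contains all nondegenerate zeros.
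\item[(F3)] If $\EE[e^X]\leq K$ with $K\geq1$, then $\|\max(X,0)\|_{L^2}\leq\log K+\sqrt2$. This follows from Markov's inequality.
\end{itemize}

\subsection{Unbiased estimator for expected information gains}
Let $g$ be $B$-tame. Given $y$, write $\zeta=\zeta(\theta):=(\theta,g(\theta)-y)$. One \emph{inner sample} is generated as follows. Draw $A\in\RR^{d\times(d+w)}$ and $b\in\RR^d$ with i.i.d.\ standard normal entries, and list the nondegenerate solutions of
\begin{align}\label{eq:section}
A\,\zeta(\theta)=b .
\end{align}
Return each solution with probability $1/B$, and return nothing with the remaining probability. By \eqref{eq:crofton}, the returned point has the sub-probability density
\[ q(\theta\,|\,y)=\frac{c_d}{B}\,\frac{J(\theta)\,(1+|\zeta^\perp|^2)^{1/2}}{(1+|\zeta|^2)^{(d+1)/2}} . \]
This is our importance distribution. Its weights $p(\theta)p(y\,|\,\theta)/q(\theta\,|\,y)$ are at most
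\begin{align}\label{eq:S}
S(y):=\frac{B}{c_d}\max_{\theta}\frac{p(\theta)\,p(y\,|\,\theta)\,(1+|\zeta|^2)^{(d+1)/2}}{J(\theta)} .
\end{align}
The maximum exists because $p(\theta)p(y\,|\,\theta)\propto e^{-|\zeta|^2/2}$, $|\zeta|\geq|\theta|$ and $J\geq1$.

\begin{algorithm}\label{alg:one}
Draw $(\theta,Y)$ from \eqref{eq:model}, and do the following:
\begin{enumerate}
\item compute $S(Y)$.
\item generate independent inner samples for $y=Y$. Accept a returned point $\theta'$ with probability $p(\theta')p(Y\,|\,\theta')/(q(\theta'\,|\,Y)S(Y))$. Stop at the first acceptance, and let $M$ be the number of inner samples, including the empty ones.
\item output
\[ Z:=\log p(Y\,|\,\theta)-\log S(Y)+\sum_{j=1}^{M-1}\frac1j . \]
\end{enumerate}
\end{algorithm}

Our estimator of $U$ is the average of independent copies of $Z$. It never takes the logarithm of a sample mean, which is the step at which nested estimators suffer from underflow.

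\subsection{Cost and variance analysis}
The expected number of inner samples will turn out to be $\int S(y)\rd y$. The difficulty is that $S(y)$ is governed by points where $J$ is unusually small. The next lemma shows that such points are relevant only for a proportionally small set of data.

\begin{lemma}\label{lem:envelope}
If $g$ is $B$-tame, then for every $\beta>0$
\[ \int_{\RR^w}\sup_\theta\frac{e^{-\beta(|\theta|^2+|y-g(\theta)|^2)/2}}{J(\theta)}\rd y\leq(2\pi/\beta)^{w/2}\sqrt{e(2w+1)/2}\;B . \]
\end{lemma}
\begin{proof}
We have
\[ \frac1{J(\theta)}=\Big(\frac{\beta}{2\pi}\Big)^{w/2}\int_{\RR^w}e^{-\beta(|\lambda|^2+|\nabla g(\theta)^\top\lambda|^2)/2}\rd\lambda . \]
Moving the supremum inside this integral, we see that it suffices to prove
\begin{align}\label{eq:phase}
\iint\sup_\theta e^{-\beta|\Phi-\zeta_x|^2/2}\rd y\rd\lambda\leq(2\pi/\beta)^{w}\sqrt{e(2w+1)/2}\;B
\end{align}
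for $x=0$, where $\zeta_x:=(x,0,0,0)$. By Fatou's lemma it is enough to prove \eqref{eq:phase} for almost every $x$.

For each $(y,\lambda)$, almost every $x$ is a regular value of $\theta\mapsto\nabla_\theta E$, by Sard's theorem. By Fubini's theorem, almost every $x$ has this property for almost every $(y,\lambda)$. Fix such an $x$. The supremum in \eqref{eq:phase} is attained, and a maximizer satisfies $\nabla_\theta E=x$. For almost every $(y,\lambda)$, it therefore corresponds to a point of $\cN_x$.

We claim that the projection from $\cN_x$ to $(y,\lambda)$ does not increase volume. The pullback by $\Phi$ of the form $\nu\cdot\mathrm{d}\theta+\lambda\cdot\mathrm{d}z$ is
\[ \lambda\cdot\nabla g\rd\theta+\lambda\cdot(\mathrm{d}y-\nabla g\rd\theta)=\lambda\cdot\mathrm{d}y . \]
Let $G$ be the derivative of a local parametrization of $\cN_x$ by $(y,\lambda)$. Taking exterior derivatives gives $G^\top\Omega G=\Omega_0$, where $\Omega$ and $\Omega_0$ are the standard symplectic matrices of sizes $2d+2w$ and $2w$. Write $G=G_1G_2$, where $G_1$ has orthonormal columns and $G_2$ is square. Since $\|G_1^\top\Omega G_1\|\leq1$,
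\[ 1=\det\Omega_0\leq(\det G_2)^2=\det(G^\top G), \]
which is the claim. By the area formula, the left-hand side of \eqref{eq:phase} is at most $\int_{\cN_x}e^{-\beta|\zeta-\zeta_x|^2/2}\rd\zeta$. Lemma~\ref{lem:volume} completes the proof.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:one}
In the model \eqref{eq:model}, let $g$ be $B$-tame with $\EE[\log^2J(\theta)]<\infty$. Then Algorithm~\ref{alg:one} has the following properties.
\begin{enumerate}
\item $\EE[Z]=U$ and $\VV[Z]\leq\VV[P]+\pi^2/6$. The accepted point is an exact sample from $p(\cdot\,|\,Y)$.
\item $\displaystyle\EE[M]\leq2(d+w)B^2\Big(e+\frac{ew}{d+1}\Big)^{(d+1)/2}$.
\item $\VV[P]\leq2\VV[\log J(\theta)]+C(d+w+\log B)^2$.
\end{enumerate}
Moreover, for every rational $g$ of degree $D$, given by its coefficients, and every $\varepsilon\in(0,1]$, a root-mean-square accuracy $\varepsilon$ is achieved with at most $(2dwD)^{Cd}\varepsilon^{-2}$ operations in expectation.
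\end{theorem}
\begin{proof}
We begin with Item~3, which also shows that $P$ is square integrable. Lemma~\ref{lem:envelope} with $\beta=1$ gives
\[ \EE\big[e^{P-\log J-|\theta|^2/2}\big]\leq\int\sup_\theta\frac{p(y\,|\,\theta)e^{-|\theta|^2/2}}{J(\theta)}\rd y\leq\sqrt{e(2w+1)/2}\;B . \]
Lemma~\ref{lem:volume} applied to the graph of $g$ gives
\[ \EE\big[e^{\log J-P-|\epsilon|^2/2}\big]=\int p(y)\int\frac{e^{-|\zeta|^2/2}}{(2\pi)^{d/2}}J(\theta)\rd\theta\rd y\leq\sqrt{e(d+1)/2}\;B . \]
By (F3), $\|P-\log J\|_{L^2}\leq C(d+w+\log B)$, and Item~3 follows.

Given $Y$, an inner sample is accepted in $\mathrm{d}\theta'$ with probability $p(\theta')p(Y\,|\,\theta')\rd\theta'/S(Y)$. So the accepted point follows the posterior, and $M$ is geometric with success probability $s=p(Y)/S(Y)$. Put $H=\sum_{j<M}1/j$. Then
\[ \EE[H\,|\,\theta,Y]=\sum_{j\geq1}\frac{(1-s)^j}{j}=-\log s , \]
and hence $\EE[Z\,|\,\theta,Y]=P$. Still conditionally on $(\theta,Y)$, let $X$ be a sum of $M$ independent standard exponential variables. Then $X$ is exponential, so $\VV[\log X]=\pi^2/6$, and $\EE[\log X\,|\,M]$ equals $H$ minus Euler's constant. Thus $\VV[H\,|\,\theta,Y]\leq\pi^2/6$, which proves Item~1.

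Next, $\EE[M]=\EE[S(Y)/p(Y)]=\int S(y)\rd y$. Let $a=(d+1)/2$ and $\delta=(d+1)/(d+1+w)$. By \eqref{eq:kernel},
\[ S(y)\leq B\delta^{-a}\sqrt{ea}\;\sup_\theta\frac{e^{-(1-\delta)|\zeta|^2/2}}{(2\pi)^{w/2}J(\theta)} . \]
Lemma~\ref{lem:envelope} with $\beta=1-\delta$ yields
\[ \EE[M]\leq\tfrac e2\sqrt{(d+1)(2w+1)}\;B^2\,\delta^{-a}(1-\delta)^{-w/2} . \]
Since $(1-\delta)^{-w/2}\leq e^a$ and $\frac e2\sqrt{(d+1)(2w+1)}\leq2(d+w)$, Item~2 follows.

Finally, let $g$ be rational, so that we may take $B=(24D)^d$. The function $J^2=\det(I+\nabla g^\top\nabla g)$ is a ratio of polynomials of degree at most $4dD$. By (F1) and Items~1 and~3, $\VV[Z]\leq C(dwD)^2$. By (F2), an inner sample costs $(2dwD)^{Cd}$ operations. The critical points of the function maximized in \eqref{eq:S} are the zeros of $d$ polynomials of degree at most $CdD$. The function is constant on each connected component of this algebraic set, because a component is connected by piecewise smooth paths. So (F2) computes $S(Y)$ within the same bound. Averaging $\lceil C(dwD)^2\varepsilon^{-2}\rceil$ copies of $Z$ and using Item~2 completes the proof.
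\end{proof}

\begin{remark}
Item~2 implies a noise-independent bound on
\[ \EE_Y\Big[\sup_\theta\frac{p(\theta\,|\,Y)}{q(\theta\,|\,Y)}\Big], \]
and hence on the left-hand side of \eqref{eq:moment} for $r=2$. This is an average over data generated by the model, which is what experimental design requires. We claim no such bound for each fixed $y$.
\end{remark}

\subsection{Incorporating random subspaces}
The cost in Theorem~\ref{thm:one} is exponential in $d$. Many experiments take few measurements of a very high-dimensional parameter, and we now treat this case for a polynomial $g$ of degree at most $D$, where $D\geq1$. We only need to evaluate $g$.

Put $m=d+w$, $k=w+1$, and $F(\theta,\epsilon):=g(\theta)+\epsilon$. Then $Y=F(X)$ with $X\sim N(0,I_m)$, $\det(\nabla F\nabla F^\top)=J^2$, and
\[ U=-\EE[\log p(Y)]-\tfrac w2\log(2\pi e). \]
For $n\geq k$, let $W$ be an $m\times n$ standard Gaussian matrix, and let $u$ be uniform on the unit sphere $\Sph^{n-1}$ and independent of $W$. Then $X=Wu$ is standard normal. The derivative of $u\mapsto F(Wu)$ along the sphere is $\nabla F(X)\Xi$, where the $m\times(n-1)$ matrix $\Xi$ is standard Gaussian and independent of $(X,u)$. Its Jacobian
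\[ J_W(u):=\det\big(\nabla F(X)\Xi\Xi^\top\nabla F(X)^\top\big)^{1/2} \]
is almost surely positive. So $F(Wu)$ has a density $p_W$ given $W$, and $\EE[p_W(y)]=p(y)$ for almost every $y$.

When $n=k$ we write $V,v$ for $W,u$. The density is then a finite sum,
\begin{align}\label{eq:pV}
p_V(y)=\frac1{|\Sph^w|}\sum_{v\in\Sph^w:\ F(Vv)=y,\ J_V(v)>0}\frac1{J_V(v)},
\end{align}
with at most $2D^w$ terms by B\'ezout's theorem. Let $O$ be an independent, uniformly distributed $n\times k$ matrix with orthonormal columns. Then $WO$ is distributed as $V$, and $p_W=\EE_O[p_{WO}]$.

\begin{algorithm}\label{alg:two}
Given integers $n\geq2k$, $N$ and $M$, do the following:
\begin{enumerate}
\item draw independent copies $W_1,\ldots,W_N$ of $W$. Recover each polynomial $u\mapsto F(W_iu)$ on $\RR^n$ by interpolation from $\binom{n+D}{D}$ evaluations of $g$.
\item draw $V_1,\ldots,V_M$ independently, each of the form $W_IO$ with a new uniform index $I$ and a new $O$. Draw $v$ and put $Y=F(V_1v)$. Using \eqref{eq:pV}, record $-\log\hat p(Y)$, where $\hat p:=\frac1M\sum_{j}p_{V_j}$.
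\item perform Step~2 $N$ times in total with the same $W_1,\ldots,W_N$. Output the average of the records minus $\frac w2\log(2\pi e)$.
\end{enumerate}
\end{algorithm}

Only Step~1 evaluates $g$. As in the contrastive estimator of \cite{FJOTR20}, the inner average includes the sample which generated $Y$, so $\hat p(Y)>0$ almost surely.

\subsection{Error analysis in high dimensions}
We need two lemmas. The first measures how much averaging over $O$ flattens a function of $V$.

\begin{lemma}\label{lem:flat}
Let $n\geq2k$, let $O'$ be an independent copy of $O$, and put $\omega(\rho):=\PP(\|O^\top O'\|>\rho)$ for $0<\rho<1$. If $0\leq f\leq T$ and $\EE[f(V)]\leq1$, then $\bar f(W):=\EE_O[f(WO)]$ satisfies
\begin{align}\label{eq:flat}
\EE[\bar f(W)^2]\leq T\omega(\rho)+T^{2\rho/(1+\rho)} .
\end{align}
Moreover, for $0<\rho,\eta<1$,
\begin{align}\label{eq:angles}
\omega(\rho)\leq81^ke^{-n\rho^2/8}\qquad\text{and}\qquad\omega\big(\sqrt{1-\eta^2}\big)\leq5^n\eta^{n-2k}.
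\end{align}
\end{lemma}
\begin{proof}
We have $\EE[\bar f^2]=\EE[f(WO)f(WO')]$. Given $O$ and $O'$, this expectation is at most $T$. Suppose that $\|O^\top O'\|\leq\rho$. A singular value decomposition turns $(WO,WO')$ into independent pairs of standard normal variables with correlations in $[0,\rho]$. Nelson's hypercontractive inequality \cite{Nel73} then bounds the conditional expectation by $\|f\|_{L^{1+\rho}}^2\leq T^{2\rho/(1+\rho)}$. This proves \eqref{eq:flat}.

For \eqref{eq:angles}, take a $1/4$-net of $\Sph^{k-1}$ with at most $9^k$ points. The norm $\|O^\top O'\|$ is at most twice the maximum of $\langle Ox,O'x'\rangle$ over pairs of net points. Each of these is distributed as a coordinate of a uniform unit vector, and exceeds $\rho/2$ with probability at most $e^{-n\rho^2/8}$.

Now take an $\eta$-net with at most $(3/\eta)^k$ points. If $\|O^\top O'\|>\sqrt{1-\eta^2}$, then for some net point $x$ the uniform unit vector $O'x$ lies within $2\eta$ of the range of $O$. The projection of a uniform unit vector of $\RR^n$ onto $j$ dimensions has squared length at most $t$ with probability at most $(ent/j)^{j/2}$ \cite[Lemma~2.2]{DG03}. For $j=n-k$ and $t=4\eta^2$ this is at most $(5\eta)^{n-k}$. A union bound finishes the proof.
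\end{proof}

The second lemma is the main step. It shows that the weights $p_V/p$ have a moment of order greater than one which is bounded independently of $d$ and of the coefficients of $g$.

\begin{lemma}\label{lem:tail}
Let $Y=F(Vv)$ and $\Lambda:=p_V(Y)/p(Y)$. There is a number $\kappa$ depending only on $D$, with $1\leq\kappa\leq CD^2\log(2D)$, such that
\[ \EE[\Lambda^{1/\kappa}]\leq K:=(2D)^{Cw}\qquad\text{and}\qquad\VV[\log p(Y)]\leq C_Dw^2 . \]
\end{lemma}
\begin{proof}
For any $n\geq2k$ we may realize $V=WO$ and $u=Ov$. We first show that $p_V(Y)$ is rarely much larger than $p_W(Y)$. Write $p_V(Y)/p_W(Y)=R_1R_2R_3R_4$ with
\begin{gather*}
R_1=|\Sph^w|J_V(v)p_V(Y),\qquad R_2=\frac{J}{|\Sph^w|J_V(v)},\\
R_3=\frac{J_W(u)}{n^{w/2}J},\qquad R_4=\frac{n^{w/2}}{J_W(u)p_W(Y)} .
\end{gather*}
By \eqref{eq:pV} and the area formula, $R_1\geq1$ and $\EE[R_1]\leq2D^w$. The ratio $J_V/J$ is the absolute determinant of a $w\times w$ standard Gaussian matrix, so it is distributed as a product $\chi_1\cdots\chi_w$ of independent chi variables. This gives $\EE[R_2^{-1}]=2(2\pi)^{w/2}$, and in particular $|\Sph^w|\sqrt{w!}\geq1$. Since $\EE[\chi_i^{-1/2}]\leq Ci^{-1/4}$, we get $\EE[R_2^{1/2}]\leq C^w$. Similarly, $\EE[R_3^2]=(n-1)\cdots(n-w)/n^w\leq1$.

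To bound $R_4$, fix $W$ and parametrize a closed hemisphere by $u=\sigma(x/\sqrt n)$, where $x\in\RR^{n-1}$, $|x|^2\leq n$ and
\[ \sigma(z)=\frac{(2z,\ \pm(1-|z|^2))}{1+|z|^2}. \]
The map $h(x)=F(W\sigma(x/\sqrt n))$ is rational of degree $2D$. Apply Lemmas~\ref{lem:tame} and~\ref{lem:envelope} with $\beta=1$ to $th$, substitute $ty$ for $y$, and keep only those $x$ with $h(x)=y$. As $w<n$, we obtain
\[ \int\sup_{x:\,h(x)=y}\frac{e^{-|x|^2/2}}{\det(t^{-2}I+\nabla h\nabla h^\top)^{1/2}}\rd y\leq(CD)^n , \]
where an empty supremum is zero. Let $t\to\infty$ by monotone convergence. The map $\sigma$ is conformal with factor at most $2$, so $\det(\nabla h\nabla h^\top)^{1/2}\leq(2/\sqrt n)^wJ_W(u)$. Adding the two hemispheres,
\[ \EE[R_4\,|\,W]\leq\int\sup_{u:\,F(Wu)=y}\frac{n^{w/2}}{J_W(u)}\rd y\leq(CD)^n . \]
H\"older's inequality with exponents $5,\frac52,5,5$ now gives $\EE[(R_1R_2R_3R_4)^{1/5}]\leq(CD)^{(n+w)/5}$. By Markov's inequality there is $D_0=CD\geq1$ such that
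\begin{align}\label{eq:VW}
\PP\big(p_V(Y)>D_0^{\,n+w}p_W(Y)\big)\leq e^{-n}\qquad\text{for all }n\geq2k .
\end{align}

Thus a large value of $p_V/p$ usually survives the averaging over $O$. We now use Lemma~\ref{lem:flat} to show that very large values cannot do so. Put
\[ \eta=\frac1{5e^4D_0},\qquad n_0=\lceil2k\log(1/\eta)\rceil,\qquad\kappa=8\eta^{-2}\log(e^3D_0). \]
Let $s\geq0$ be an integer, choose $n=\lfloor2s/\kappa\rfloor$, and suppose that $n\geq n_0$. With $\rho=\sqrt{1-\eta^2}$, the definitions and \eqref{eq:angles} give
\begin{align}\label{eq:choices}
D_0^{\,n+w}\leq(eD_0)^n,\qquad\omega(\rho)\leq(e^3D_0)^{-n},\qquad e^{-s\eta^2/4}\leq(e^3D_0)^{-n}.
\end{align}
Fix $y$ with $\EE[p_V(y)]=p(y)$. Let $f(V)$ equal $p_V(y)/p(y)$ when this ratio lies in $[e^s,e^{s+1})$, and zero otherwise. Let $\mathcal A$ be the set of $W$ with $p_W(y)/p(y)\geq e^s(eD_0)^{-n}$. By Markov's inequality, its Gaussian measure is at most $e^{-s}(eD_0)^n$.

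Given $Y=y$, the pair $(W,O)$ has density $p_{WO}(y)/p(y)$ with respect to its unconditional law. We apply the Cauchy--Schwarz inequality, \eqref{eq:flat} with $T=e^{s+1}$, the bound $(1-\rho)/(1+\rho)\geq\eta^2/4$, and \eqref{eq:choices}:
\begin{align*}
&\PP\big(e^s\leq\Lambda<e^{s+1},\ p_V(y)\leq(eD_0)^np_W(y)\ \big|\ Y=y\big)\leq\EE[\bar f(W)1_{\mathcal A}(W)]\\
&\qquad\leq\Big(e\,(eD_0)^n\big(\omega(\rho)+e^{-s\eta^2/4}\big)\Big)^{1/2}\leq3e^{-n}.
\end{align*}
Together with \eqref{eq:VW}, this shows that
\[ \PP(e^s\leq\Lambda<e^{s+1})\leq4e^{n_0+1-2s/\kappa}. \]
The last bound is trivial when $n<n_0$, so it holds for all $s\geq0$. Summing over $s$ yields $\EE[\Lambda^{1/\kappa}]\leq C\kappa e^{n_0}\leq(2D)^{Cw}$.

Finally, $\log p(Y)=\log R_1+\log R_2-\log\Lambda-\log J$. By (F3), the moment bounds above and $\EE[\Lambda^{-1}]\leq1$, the first three terms have $L^2$ norm at most $C_Dw$. Since $J^2$ is a polynomial of degree at most $2wD$, (F1) bounds the variance of the last term by $C_Dw^2$.
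\end{proof}

\begin{theorem}\label{thm:two}
In the model \eqref{eq:model}, let $g$ be a polynomial of degree at most $D$, and let $0<\varepsilon\leq1/2$. There are $n,N,M$, depending only on $D,w,\varepsilon$, for which the median of five independent runs of Algorithm~\ref{alg:two} estimates $U$ with root-mean-square error at most $\varepsilon$. It uses at most
\[ C_D\,w^2\big(w+\log\varepsilon^{-1}\big)^{3D}\,\varepsilon^{-2} \]
evaluations of $g$, and at most $d\,(2^w/\varepsilon)^{C_D}$ other operations.
\end{theorem}
\begin{proof}
It suffices to show that one run has mean absolute error at most $C\varepsilon$. The error of the median then exceeds $t$ with probability at most $10(C\varepsilon/t)^3$. So its root-mean-square error is $O(\varepsilon)$, and we rescale $\varepsilon$.

With $\kappa$ and $K$ from Lemma~\ref{lem:tail}, choose
\begin{gather*}
T=(4\kappa K/\varepsilon)^{2\kappa},\qquad n=\lceil8(\log T)^2(\log T+5k)\rceil,\\
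M=\lceil T/\varepsilon\rceil,\qquad N=\lceil C_Dw^2\varepsilon^{-2}\rceil .
\end{gather*}
Let $\mathcal W=(W_1,\ldots,W_N)$ and $\bar p=\frac1N\sum_ip_{W_i}$. A record is a symmetric function of $V_1,\ldots,V_M$, so its expectations can be computed as if $Y$ were drawn from $\hat p$. Given $\mathcal W$, the records are therefore i.i.d.\ with mean
\[ -\int\bar p\log p-\EE[\mathrm{KL}(\hat p\,\|\,p)\,|\,\mathcal W]. \]
The first term is an average of $N$ i.i.d.\ conditional expectations of $-\log p(Y)$. Hence the mean absolute error is at most
\begin{align}\label{eq:error}
\sqrt{\frac{\VV[\log p(Y)]}N}+\sqrt{\frac{\VV[\log\hat p(Y)]}N}+\EE[\mathrm{KL}(\hat p\,\|\,p)] .
\end{align}

We have $\EE[p(Y)/\hat p(Y)]\leq1$. Each $V_j$ is distributed as $V$, so convexity gives
\[ \EE\Big[\Big(\frac{\hat p(Y)}{p(Y)}\Big)^{1/\kappa}\Big]=\EE\int p\,\Big(\frac{\hat p}{p}\Big)^{1+1/\kappa}\leq\EE[\Lambda^{1/\kappa}]\leq K . \]
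By (F3) and Lemma~\ref{lem:tail}, both variances in \eqref{eq:error} are at most $C_Dw^2$. The first two terms are thus at most $\varepsilon$ each.

For the last term, fix $y$ with $\EE[p_V(y)]=p(y)$. Let $f(V)$ equal $p_V(y)/p(y)$ when this ratio is at most $T$, and zero otherwise. Write $\hat p(y)/p(y)=a+b$ with $a=\frac1M\sum_jf(V_j)$. The log-sum inequality gives
\begin{align}\label{eq:logsum}
(a+b)\log(a+b)\leq a\log\frac a{1-\varepsilon}+b\log\frac b\varepsilon .
\end{align}
Take $\rho=1/\log T$ in Lemma~\ref{lem:flat}. Our choice of $n$ ensures $T\omega(\rho)\leq1$, so $\EE[\bar f^2]\leq1+e^2\leq9$. Conditioning on $\mathcal W$, we get $\VV[a]\leq9/N+T/M\leq C\varepsilon$. Since $a\log a\leq a^2-a$ and $\EE[a]\leq1$, the first term on the right of \eqref{eq:logsum} has expectation at most $\VV[a]+2\varepsilon\leq C\varepsilon$.

The second term is a convex function of $b$, and $b$ is an average of identically distributed variables. Integrating against $p(y)\rd y$ and using $T\geq1/\varepsilon$, we bound its expectation by
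\[ \EE\big[1_{\{\Lambda>T\}}\log(\Lambda/\varepsilon)\big]\leq2\EE\big[1_{\{\Lambda>T\}}\log\Lambda\big]\leq4\kappa T^{-1/(2\kappa)}\EE[\Lambda^{1/\kappa}]\leq\varepsilon . \]
Hence \eqref{eq:error} is at most $C\varepsilon$.

It remains to count the cost. We have $\log T\leq C_D(w+\log\varepsilon^{-1})$, so $n\leq C_D(w+\log\varepsilon^{-1})^3$. Step~1 uses at most $N(n+1)^D$ evaluations of $g$ and $Nm(n+1)^{CD}$ operations. Each of the $NM$ densities in Step~2 takes $(n+1)^{CD}(2D)^{Cw}$ operations by (F2). Finally, $NM\leq(2^w/\varepsilon)^{C_D}$.
\end{proof}

\begin{remark}
Evaluations of $g$ are the unit of cost in \cite{GHI20}. In this unit, Theorem~\ref{thm:two} has no exponential dependence on $U$, $d$ or $w$. Interpolating $g$ itself would take $\binom{d+D}{D}$ evaluations, so the evaluation count is of interest when $d$ is large. The exponent $C_D$ in the operation count is large, and we do not propose Algorithm~\ref{alg:two} as a practical method in its present form.
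\end{remark}

\section{Examples}\label{sec:examples}
We revisit the two models of \cite{GHI20}. Our treatment is analytical, and we report no numerical experiments.

\subsection{Linear test case}
Linear models already show that the power $\varepsilon^{-2}$ in Theorem~\ref{thm:two} cannot be improved. Let $w=1$, $\varepsilon\leq1/200$, and $g(\theta)=\langle a,\theta\rangle$, so that $U=\frac12\log(1+|a|^2)$. Suppose that an algorithm attains root-mean-square accuracy $\varepsilon$ for all $d$ and $a$ with at most $r$ evaluations of $g$, chosen adaptively.

Draw $a\sim N(0,\tau I_d/d)$ with $\tau=1$ or $\tau=1+30\varepsilon$. As $d\to\infty$, the value of $U$ converges in probability to one of two numbers which differ by at least $7\varepsilon$. The output is within $3\varepsilon$ of $U$ with probability at least $8/9$. So for large $d$ its two laws are at total variation distance at least $3/4$.

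On the other hand, after Gram--Schmidt orthonormalization of the queries, the answers are at most $r$ i.i.d.\ $N(0,\tau/d)$ variables. The Kullback--Leibler divergence between the two cases is at most $r(30\varepsilon)^2/4$. Pinsker's inequality gives $r\geq\varepsilon^{-2}/200$.

\subsection{Pharmacokinetic model}
In the model adapted in \cite{GHI20} from \cite{RDTP14}, the vector $(\log k_a,\log k_e,\log V_d)$ is an affine function of $\theta\in\RR^3$, where $k_a$ and $k_e$ are the absorption and elimination constants and $V_d$ is the volume of distribution. For sampling times $t_1,\ldots,t_w$,
\[ g_j(\theta)=\gamma\,\frac{k_a}{V_d}\,\frac{e^{-k_et_j}-e^{-k_at_j}}{k_a-k_e}=\gamma\,\frac{k_a}{V_d}\int_0^{t_j}e^{-k_as-k_e(t_j-s)}\rd s . \]
Here $\gamma$ collects the dose, the noise level and $\sqrt{N_e}$. The model is not identifiable, since $(k_a,k_e,V_d)$ and $(k_e,k_a,V_dk_e/k_a)$ give the same response.

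The map $g$ is smooth. It is definable, jointly in $\theta$, $\gamma$, the times and the prior parameters, in the real exponential field, which is o-minimal \cite{Wil96}. By Lemma~\ref{lem:tame} and Theorem~\ref{thm:one}, $\EE[M]$ is bounded by a constant depending only on $w$.

For fixed times and prior, the variance is also bounded uniformly in $\gamma$. Write $J^2=\sum_{i=0}^3\gamma^{2i}f_i(\theta)$, where $f_0=1$ and the $f_i\geq0$ do not depend on $\gamma$. Discard the indices with $f_i\equiv0$. Then
\[ \Big|\log J^2-\log\sum_i\gamma^{2i}\Big|\leq\max_i|\log f_i| . \]
Each $f_i$ extends to an entire function with $\log|f_i(z)|\leq ce^{c|z|}$ for some $c$. Fix a real point $\theta_0$ with $f_i(\theta_0)\neq0$. For a real unit vector $u$, put $\varphi(t)=f_i(\theta_0+tu)/f_i(\theta_0)$. Cartan's minimum modulus theorem \cite[Chapter~I, Theorem~11]{Lev80} states that, for $0<\delta<1$,
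\[ \log|\varphi(t)|\geq-\Big(2+\log\frac{3e}{2\delta}\Big)\max_{|z|\leq2eR}\log|\varphi(z)| \]
for $|t|\leq R$, outside discs whose radii sum to at most $4\delta R$. Hence $\int_0^R\log^2|\varphi(t)|\rd t\leq c'e^{c'R}$ uniformly in $u$. In polar coordinates around $\theta_0$, this gives $\EE[\log^2f_i]<\infty$. So $\VV[\log J]$ is bounded uniformly in $\gamma$, and by Theorem~\ref{thm:one} so is $\VV[Z]$.

Consequently, $O(\varepsilon^{-2})$ solutions of the three-dimensional problems \eqref{eq:section} and \eqref{eq:S} suffice in expectation, uniformly in the dose, the noise level and the number of repetitions. For this non-rational model we count calls to the two routines and do not bound their internal cost.

\section{Conclusion}\label{sec:conclusion}
We have shown that, for tame models with a Gaussian prior and Gaussian noise, a large information gain need not be expensive to estimate. Random sections of the graph of the forward map give an unbiased estimator with a noise-independent expected number of inner samples. For rational models of given dimensions and degree, the total cost is $O(\varepsilon^{-2})$ uniformly in all coefficients. For polynomial models of fixed degree, random subspaces make the number of model evaluations independent of the parameter dimension as well.

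The following problems remain open:
\begin{itemize}
\item the optimal operation count in high dimensions. Theorem~\ref{thm:two} is nearly optimal in $\varepsilon$ only for evaluations of $g$. We do not know whether $\EE[\Lambda^c]$ is bounded in terms of $w$, $D$ and $c$ alone for every $c<1$.
\item a finite-precision implementation. Algorithm~\ref{alg:one} needs all solutions of \eqref{eq:section} and a global maximum, and the effect of solving these problems approximately should be quantified.
\item optimization over continuous designs. Algorithm~\ref{alg:one} supplies exact posterior samples, but we have not shown that a gradient estimator built from them has a noise-independent variance.
\end{itemize}

\end{document}
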